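\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\bb}{\bar b}

\begin{document}

\title{Deterministic Truthful Spectrum Auctions with Power Control:\\
A Constant Factor in Every Metric Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the sale of $k$ channels to $n$ single-hop links in the SINR model
with unrestricted power control. Positions and SINR thresholds are public, and
each link has one private value for being served. Hoefer and Kesselheim gave a
randomized, universally truthful mechanism for this problem that approximates
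social welfare within $O(\log n)$. We give a \emph{deterministic} truthful
mechanism whose factor is \emph{constant} for fixed model parameters. It works
in every metric space and for any number of channels. If all thresholds are at
least one, the factor is $2^{O(\alpha)}$, where $\alpha$ is the path-loss
exponent. A smallest threshold $\beta_0<1$ costs another factor of
$\beta_0^{-5}$. The running time is polynomial in $n$, $k$, and the logarithmic
ranges of bids, link lengths and thresholds. The mechanism combines preemption
with ascending prices so that a winner who raises her bid changes none of its
decisions.
\end{abstract}

\section{Introduction}

Much licensed spectrum is idle at any given place and time. A secondary market
lets the license holder rent out such channels locally. Unlike an ordinary
good, a channel can go to many buyers at once, provided that each of them can
still decode her signal against the combined interference of the others.

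The seller would like to serve a set of users of large total value, but only
the users know these values. She therefore needs a \emph{truthful} mechanism,
in which reporting the true value is a dominant strategy. Exact optimization is
NP-hard, and an approximation algorithm can be equipped with truthful payments
only if no winner ever loses by bidding more. Hoefer and
Kesselheim~\cite{HK13} met this requirement by posting a single random price
and running an unweighted packing algorithm on the users who accept it. Their
main result (Theorems~1 and~2 there) is a universally truthful
$O(\log n)$-approximation for single-hop scheduling with power control in the
model based on the signal-to-interference-plus-noise ratio (SINR). We show that
this problem requires neither the logarithm nor the randomization.

\paragraph{Our Contribution}
We keep the setting of~\cite{HK13}: links lie in an arbitrary metric space, the
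path-loss exponent is any $\alpha>1$, powers are unrestricted, and each user
has a single private value for obtaining one of $k$ channels. We also allow
each link its own public threshold $\beta_i$. With
$\beta_0=\min\{1,\beta_1,\dots,\beta_n\}$, we obtain a deterministic truthful
mechanism with approximation factor
\[
2^{O(\alpha)}\cdot\beta_0^{-5}\enspace.
\]
This strengthens the earlier theorem in two respects. First, the factor is
independent of $n$, as well as of $k$, the link lengths and the metric. Second,
the guarantee holds in every run and not only in expectation. If $\alpha$ is
part of the input, an exponential dependence on it is unavoidable unless
$\mathrm{P}=\mathrm{NP}$.

The result has limits. Our constants are very large, and we have not optimized
them. The running time depends polynomially on the logarithmic ranges of bids,
lengths and thresholds, in addition to $n$ and $k$. We do not improve the
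bounds in~\cite{HK13} for fixed power assignments or for packing problems given
only by a black box.

The idea is to treat two kinds of interference with two different tools. Links
are considered from short to long. A long link is sensitive to short links
close to its endpoints, and it may \emph{evict} them if it outbids them by a
constant factor. All other interference behaves like a shared resource, which
is rationed by \emph{ascending prices}. In both steps a winner's bid only
confirms decisions that any higher bid would confirm too, and this gives
truthfulness. The difficulty is that a link may deter others with its full bid
while standing at a low price, and be priced out later. We keep a record of
such links that closes the low prices around them. This allows us to bound
their total value by that of the winners.

\paragraph{Related Work}
For maximizing the \emph{number} of served links with power control,
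Kesselheim gave a constant-factor approximation~\cite{K11} and extended it to
all metrics and individual thresholds~\cite{K12}. Grouping links by weight
turns this into an $O(\log n)$-approximation for the weighted problem.
Halld\'orsson and Tonoyan~\cite{HT15,HT21} obtained $O(\log^*\Delta)$ for a
common threshold, where $\Delta$ is the ratio of the largest to the smallest
link length. Their result needs a metric of doubling dimension below $\alpha$,
and they show that their conflict graphs do not extend to general metrics. For
the fixed linear power assignment, Halld\'orsson and Mitra~\cite{HM12} gave a
constant factor by LP rounding. These papers do not address incentives.

Truthful spectrum auctions were studied by Zhou et al.~\cite{Zhou08} for
conflict graphs and by Zhang et al.~\cite{Zhang17} for physical interference.
Hoefer, Kesselheim and V\"ocking~\cite{HKV11} and Hoefer and
Kesselheim~\cite{HK12} allow richer valuations than we do. Their mechanisms are
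truthful in expectation, and their SINR guarantees grow at least
logarithmically in $n$. For universal truthfulness in our setting, we know of
no published bound better than that of~\cite{HK13}. In general, approximation
algorithms cannot be made truthful in a black-box way without
loss~\cite{CIL12}. Even repeating a monotone algorithm channel by channel needs
additional properties~\cite{CG09}.

Several of our ingredients are known. Evicting conflicting elements when a
newcomer outweighs them by a constant factor appears in streaming
matching~\cite{FKMSZ05}, in auctions with cancellations~\cite{CFMP09}, and for
graphs of bounded inductive independence~\cite{CQ23}. Babaioff, Lavi and
Pavlov~\cite{BLP09} raise the prices of tentative losers geometrically.
Lemma~\ref{lem:power} is Kesselheim's power assignment and
analysis~\cite{K11,K12}, carried out for an order that need not follow the link
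lengths. Lemma~\ref{lem:mass} is a discrete form of the weak maximum principle
and the weak-type estimates of potential theory (see~\cite{GV17,QV16}); its
nearest-point argument is also familiar in the SINR
literature~\cite{KV10,HM12}. The first step of Lemma~\ref{lem:clear} is a form
of signal strengthening~\cite{HW09}.

\paragraph{Outline}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:sinr} presents and
analyzes the mechanism, using three geometric lemmas that are proved in the
appendix. Section~\ref{sec:general} isolates what the analysis needs from an
interference model, and Section~\ref{sec:appl} draws consequences. Open
questions are in Section~\ref{sec:conclusion}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Network Model}
Let $\calC$ be a set of $k$ channels and $\calN=\{1,\dots,n\}$ a set of links.
Link $i$ has a sender $s_i$ and a receiver $r_i$ in a metric space with
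distance $d$, and a threshold $\beta_i>0$. We write $d_{ji}=d(s_j,r_i)$ and
assume $d_{ii}>0$. Given $\alpha>1$ and noise $N\ge0$, a set
$\calL\subseteq\calN$ is \emph{feasible} if there are powers $\sigma_i>0$ with
\begin{equation}
\label{eq:sinr}
\frac{\sigma_i}{d_{ii}^\alpha}\;\ge\;\beta_i\Bigl(N+
\sum_{j\in\calL\setminus\{i\}}\frac{\sigma_j}{d_{ji}^\alpha}\Bigr)
\qquad\text{for all }i\in\calL\enspace.
\end{equation}
Division by a zero distance gives $\infty$. Single links and subsets of
feasible sets are feasible. An \emph{allocation}
$\calA=(\calL_1,\dots,\calL_k)$ consists of $k$ disjoint feasible sets, whose
members are the \emph{winners}. Nothing is gained by giving a link a second
channel, or a channel on which it fails. For a vector $x$ and a set $Y$ we
write $x(Y)=\sum_{i\in Y}x_i$, and $x(\calA)$ is the sum over all winners.
Running times count operations on real numbers, including powers and rounding.

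\paragraph{Mechanism Design}
Link $i$ has a private value $w_i$ for winning and submits a bid $b_i\ge0$.
Everything else is public. A winner pays $p_i(b)$ and has utility $w_i-p_i(b)$.
A loser pays nothing and has utility zero. A deterministic mechanism is
\emph{truthful} if $b_i=w_i$ maximizes the utility of $i$ for all bids $b_{-i}$
of the others. It is then also universally truthful. We use the standard
criterion of Myerson~\cite{Myerson81}: a mechanism is truthful if every winner
still wins with any higher bid and pays the infimum of her winning bids. Indeed,
each user then faces a price that does not depend on her own bid.

\section{Deterministic Truthful Auctions for Single-Hop SINR Scheduling}
\label{sec:sinr}

We begin with some quantities that do not depend on the bids. Similarly
to~\cite{K12}, we absorb the threshold into the length of a link. The
\emph{mass} of $i$ is $m_i=\max\{1,\beta_i\}\,d_{ii}^\alpha$, and its
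\emph{effective length} is $\ell_i=m_i^{1/\alpha}\ge d_{ii}$. Number the links
so that $\ell_1\le\dots\le\ell_n$. Let
\[
\delta(i,j)=\max\bigl\{\ell_i,\ \ell_j,\
\operatorname{diam}\{s_i,r_i,s_j,r_j\}\bigr\},\qquad
\kappa(i,j)=\delta(i,j)^{-\alpha},\qquad
\varphi(i,j)=\frac{m_im_j}{(d_{ij}d_{ji})^\alpha}\enspace.
\]
These functions are symmetric, $\delta$ satisfies the triangle inequality, and
\begin{equation}
\label{eq:kernel}
m_i\,\kappa(i,j)\;\le\;1\;=\;m_i\,\kappa(i,i)\qquad\text{for all }i,j\enspace.
\end{equation}
We use the constants
\[
\tau=\frac{1}{64\cdot9^\alpha},\qquad
\Gamma=\frac{26\cdot2^\alpha}{\beta_0\tau},\qquad
K=4\Gamma+1,\qquad
q=\Bigl\lceil\frac{2\cdot4^\alpha}{\beta_0^2\tau}\Bigr\rceil\enspace.
\]

The interference that we ration by prices is measured by the \emph{load} of a
set $Y$ on a link $i$,
\[
U(Y,i)=\sum_{j\in Y}m_j\,\kappa(i,j)\enspace.
\]
Note that $U(Y,i)\ge1$ if $i\in Y$. A set $S$ is \emph{thin} if it has an
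ordering $\prec$ such that $U(\{j\in S\mid j\prec i\},i)\le2\tau$ for all
$i\in S$. Subsets of thin sets are thin.

The interference that we resolve by eviction comes from the \emph{vicinity}
$V_i=\{j<i\mid\delta(i,j)\le3\ell_i\}$. Link $i$ \emph{tolerates} a set
$Z\subseteq\{1,\dots,i-1\}$ if
\begin{equation}
\label{eq:tolerate}
\sum_{j\in Z\cap V_i}\bigl\lceil n\,\varphi(i,j)/\tau\bigr\rceil\;\le\;2n
\enspace.
\end{equation}
This holds whenever $\sum_{j\in Z\cap V_i}\varphi(i,j)\le\tau$, and it implies
that the same sum is at most $2\tau$. Controlling both kinds of interference
suffices for feasibility.

\begin{lemma}
\label{lem:power}
If $S$ is thin and every $i\in S$ tolerates $\{j\in S\mid j<i\}$, then $S$ is
feasible.
\end{lemma}

The mechanism is given in Algorithm~\ref{alg:main}. It rounds each bid $b_i$
down to a power of two $\bb_i$ and discards one lowest bidder, whose bid fixes
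a unit of money $u$. At \emph{level} $t\in\{0,1,2,\dots\}$, link $i$ faces the
price $\pi_i(t)=uK^tm_i$. Its \emph{top level} $T(i)$ is the largest $t$ with
$\pi_i(t)\le\bb_i$. By the choice of $u$, every remaining link can afford
level $0$. The prices $\pi_i(t)$ only steer the allocation; they are not the
payments.

Each channel has its own state, and we omit the channel from the notation. The
state consists of
\begin{itemize}
\item the set $S$ of current \emph{holders}, each with a level $\lambda(j)$;
\item for each $t$, the set $A_t$ of all links that have ever held level $t$;
\item for each $t$, the set $G_t$ of links with top level $t$ that were priced
out while holding a lower level.
\end{itemize}
Links are never removed from $A_t$ or $G_t$. Write
$A_{>t}=\bigcup_{t'>t}A_{t'}$, define $G_{>t}$ likewise, and let
\[
Y_t=A_t\cup A_{>t}\cup G_{>t}\enspace.
\]
Level $t$ is \emph{open} for $j$ if $U(Y_t,j)\le\tau$, and \emph{closed}
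otherwise. A closed level stays closed, and all sufficiently high levels are
open. A holder $j$ is \emph{overloaded} if $U(A_{>\lambda(j)},j)>\tau$. An
overloaded holder must move to an open level or give up the channel.

\begin{algorithm}[t]
Discard all zero bids. If at most one link is left, give it a channel and stop\;
Round each bid down to $\bb_i:=2^{\lfloor\log_2b_i\rfloor}$\;
Discard the first link $i_0$ minimizing $\bb_{i_0}$, and set
$u:=\bb_{i_0}/\max_{j\in\calN}m_j$\;
On every channel, start with empty sets $S$, $A_t$, $G_t$\;
\For{each remaining link $i$ in increasing order (``round $i$'')}{
  \ForEach{channel $c\in\calC$}{
    Let $R_c\subseteq S$ minimize $\bb(R_c)$ subject to $i$ tolerating
    $S\setminus R_c$\label{line:clear}\;
    Let $t_c$ be the lowest level $t$ that is open for $i$ and has
    $\pi_i(t)\ge4\,\bb(R_c)$\label{line:quote}\;
  }
  Let $c$ be the first channel minimizing $t_c$; the rest of the round acts
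  on $c$\;
  \eIf{$t_c>T(i)$}{\emph{reject} $i$\;}{
    \emph{Evict} $R_c$ from $S$. \emph{Admit} $i$: add it to $S$ and
    $A_{t_c}$, and set $\lambda(i):=t_c$\;
    \While{some holder is overloaded}{
      Let $j$ be the first such holder and $t$ the lowest level open for $j$\;
      \eIf{$t\le T(j)$}{set $\lambda(j):=t$ and add $j$ to $A_t$\;}
      {\emph{drop} $j$ from $S$; if $\lambda(j)<T(j)$, add $j$ to
      $G_{T(j)}$\;}
    }
  }
}
Give each channel to its holders, with the powers from the proof of
Lemma~\ref{lem:power}\;
\caption{Eviction with ascending prices}
\label{alg:main}
\end{algorithm}

Ties in Line~\ref{line:clear} go to the set $R$ with the smallest
$\sum_{j\in R}2^j$. Each winner pays the infimum of her winning bids. Let
$b_{\max}$ and $b_{\min}$ be the largest and the smallest positive bid. We
first establish truthfulness and then turn to welfare.

\begin{theorem}
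\label{thm:truthful}
For single-hop links with unrestricted power control, public positions and
public thresholds, Algorithm~\ref{alg:main} is a deterministic truthful
mechanism and returns a feasible set on every channel. Allocation, powers and
payments can be computed in time polynomial in $n$, $k$,
$\log(b_{\max}/b_{\min})$ and $\log(\ell_n/\ell_1)$.
\end{theorem}

\begin{proof}
A holder $j$ belongs to $A_{\lambda(j)}$, so all levels up to $\lambda(j)$ are
closed for it. Each pass of the while loop thus drops a holder or raises its
level, to at most its top level. Hence the algorithm terminates.

At the end of a round, order the holders of a channel by decreasing level, and
within a level by the time they took it. The predecessors of $j$ on higher
levels have load at most $\tau$ on $j$, because $j$ is not overloaded. The
predecessors on its own level have load at most $\tau$, because that level was
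open when $j$ took it. Thus
\begin{equation}
\label{eq:thin}
\text{$S$ is thin at the beginning and at the end of every round.}
\end{equation}
When $i$ is admitted, it tolerates the remaining holders, and no link $j<i$
joins $S$ afterwards. By Lemma~\ref{lem:power}, the final sets are feasible.

For truthfulness, let $i$ be a winner and raise its bid. We show by induction
on the steps that the new run passes through the same states as the old one.
The bid of $i$ can matter in three places.

\textbf{Case 1: Preprocessing.} The set of positive bidders is unchanged. If
there are at least two, then $i\ne i_0$, so $i_0$ and $u$ are unchanged too.

\textbf{Case 2: A comparison with $T(i)$.} The level being compared does not
depend on $b_i$, given the state. Since $i$ was neither rejected nor dropped,
this level was at most $T(i)$ in the old run. It still is, because $T(i)$ has
not decreased.

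\textbf{Case 3: Lines~\ref{line:clear} and~\ref{line:quote} in a round $j>i$.}
Sets containing $i$ have not become cheaper, and all other sets keep their
cost. Hence no $t_c$ decreases. If $j$ was rejected, it is rejected again.
Otherwise $j$ was admitted on some channel $c$, and $i\notin R_c$ because $i$
is a winner. Then $R_c$ is still the minimizer, also with respect to
tie-breaking, and $t_c$ is unchanged. So $j$ is admitted on the same channel,
at the same level, with the same evictions.

Therefore $i$ still wins, and the mechanism is truthful.

It remains to bound the running time. By~\eqref{eq:tolerate},
Line~\ref{line:clear} is a knapsack problem with integer sizes and capacity
$2n$. Dynamic programming solves it exactly, including the additive
tie-breaking rule. Levels above the top levels need not be inspected. Since
$K\ge2^\alpha$, every top level is at most
$1+\log_2(b_{\max}/b_{\min})+\log_2(\ell_n/\ell_1)$. Powers are given by the
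explicit recursion~\eqref{eq:powers}. A sole positive bidder pays zero. Any
other winner $i$ loses when bidding below $\bb_{i_0}$. Her payment is thus a
power of two between $\bb_{i_0}$ and $\bb_i$, and we find it by rerunning the
algorithm for each of these.
\end{proof}

A link is rejected either because its top level is closed or because eviction
is too expensive. The next two lemmas account for these two reasons. For a set
$E$ of links, let
\[
e(E)=\sum_{\{i,j\}\subseteq E,\ i\ne j}m_im_j\,\kappa(i,j)\enspace.
\]
A set $X$ is \emph{sparse} if $e(E)\le3\,m(E)$ for all $E\subseteq X$. A thin
set $E$ has $e(E)\le2\tau\,m(E)$, as one sees by charging each pair to its
later member. In particular, thin sets are sparse.

\begin{lemma}
\label{lem:mass}
Let $X$ be sparse or feasible, and let $Y$ be any set with $U(Y,i)>\tau$ for
all $i\in X$. Then $m(X)\le\Gamma\,m(Y)$.
\end{lemma}

\begin{lemma}
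\label{lem:clear}
For every feasible set $O$ there are sets $P_i\subseteq\{1,\dots,i-1\}$,
$i\in O$, such that each link lies in at most $q$ of them, and $i$ tolerates
$S\setminus P_i$ for every thin set $S\subseteq\{1,\dots,i-1\}$.
\end{lemma}

We will also apply Lemma~\ref{lem:mass} to the links that were dropped. This is
the reason for letting the sets $G_t$ close lower levels.

\begin{lemma}
\label{lem:sparse}
On every channel, all sets $A_t$ and $G_t$ are sparse.
\end{lemma}

\begin{proof}
When a link joins $A_t$, the earlier members have load at most $\tau$ on it.
Hence $e(E)\le\tau\,m(E)$ for all $E\subseteq A_t$.

Now let $E\subseteq G_t$. For $j\in E$, let $\lambda(j)<t$ be its last level,
$x(j)$ the round in which it took this level, and $y(j)\ge x(j)$ the round in
which it was dropped. By the first paragraph, pairs with equal last levels
contribute at most $\tau\,m(E)$ to $e(E)$. Write every other pair as $\{j,h\}$
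with $\lambda(j)<\lambda(h)$.

\textbf{Case 1: $x(h)<y(j)$.} Let $A'$ be the set $A_{>\lambda(j)}$ at the
beginning of round $y(j)$. Then $h\in A'$. We claim that $U(A',j)\le\tau$. If
$x(j)<y(j)$, then $j$ held level $\lambda(j)$ at that moment and was not
overloaded. If $x(j)=y(j)$, then level $\lambda(j)$ was open for $j$ at some
moment of this round, and $A'\subseteq Y_{\lambda(j)}$ at that moment. Charging
each pair to $j$, these pairs contribute at most $\tau\,m(E)$.

\textbf{Case 2: $x(h)>y(j)$.} When $h$ took level $\lambda(h)<t$, this level
was open for $h$, and $j$ was already in $G_t\subseteq Y_{\lambda(h)}$.
Charging each pair to $h$, these pairs contribute at most $\tau\,m(E)$.

\textbf{Case 3: $x(h)=y(j)$.} Call this round $i$. Both links belong to
$Z_i=\{g\in E\mid x(g)=i\text{ or }y(g)=i\}$. All members of $Z_i$ other than
$i$ were holders at the beginning of round $i$, so $Z_i\setminus\{i\}$ is thin
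by~\eqref{eq:thin}. By~\eqref{eq:kernel}, pairs containing $i$ add at most
$m(Z_i)$. Thus $e(Z_i)\le(1+2\tau)\,m(Z_i)$. Each link lies in at most two of
the sets $Z_i$, so the pairs of this case contribute at most $(2+4\tau)\,m(E)$.

Altogether, $e(E)\le(2+7\tau)\,m(E)\le3\,m(E)$.
\end{proof}

We can now prove the approximation guarantee. We show that the winners' bids
cover a constant fraction of all prices ever accepted. These prices bound the
bids of all admitted links, and the two quantities together bound the bids of
the rejected links in an optimal solution.

\begin{theorem}
\label{thm:welfare}
Consider single-hop links with unrestricted power control in any metric space,
with $\alpha>1$ and any number of channels. Let $\calA$ be the output of
Algorithm~\ref{alg:main} on bids $b$, and let $\calA^*$ maximize $b(\calA^*)$.
Then
\[
b(\calA^*)\;\le\;36\,qK^3\cdot b(\calA)\;=\;
2^{O(\alpha)}\beta_0^{-5}\cdot b(\calA)\enspace.
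\]
\end{theorem}

\begin{proof}
With at most one positive bid, the output is optimal. Otherwise, let
$\mathrm{OPT}$ be the optimum for the rounded bids of the links that remain
after preprocessing. Single links are feasible, so
$\mathrm{OPT}\ge\bb_{i_0}$ and
\begin{equation}
\label{eq:pre}
b(\calA^*)\le2\,(\mathrm{OPT}+\bb_{i_0})\le4\,\mathrm{OPT}\enspace.
\end{equation}

Fix a channel $c$. From now on, $S$, $A_t$, $G_t$ and $Y_t$ are its sets at the
end of the run. Define
\[
W_A=\sum_tuK^tm(A_t),\qquad W_G=\sum_tuK^tm(G_t),\qquad
W_Y=\sum_tuK^tm(Y_t)\enspace.
\]
Since $\sum_{t<t'}K^t\le K^{t'}/(K-1)$ and $K-1=4\Gamma$, we have
\begin{equation}
\label{eq:geo}
\sum_tuK^tm(A_{>t})\le\frac{W_A}{4\Gamma},\qquad
\sum_tuK^tm(G_{>t})\le\frac{W_G}{4\Gamma}\enspace.
\end{equation}

\emph{Prices.} The quantity $W_A$ is the sum of $\pi_j(t)$ over all pairs
$(j,t)$ with $j\in A_t$, and $\pi_j(t)\le\bb_j$ for each of them. There are
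three kinds of pairs.
\begin{itemize}
\item Link $j$ holds level $t$ at the end. These pairs contribute at most
$\bb(S)$.
\item Link $j$ was evicted from level $t$. By Line~\ref{line:quote}, each
admitted link evicts a total bid of at most a quarter of its first price. So
the evicted links have total bid at most $W_A/4$, which also bounds the
contribution of these pairs.
\item Link $j$ left level $t$ because it was overloaded. For fixed $t$, these
links form a subset of $A_t$, and each has $U(A_{>t},j)>\tau$. By
Lemmas~\ref{lem:mass} and~\ref{lem:sparse}, their mass is at most
$\Gamma\,m(A_{>t})$. By~\eqref{eq:geo}, these pairs contribute at most $W_A/4$.
\end{itemize}
It follows that
\begin{equation}
\label{eq:WA}
W_A\le2\,\bb(S)\enspace.
\end{equation}

\emph{Admitted links.} When a link of $G_t$ was dropped, level $t$ was closed
for it. Lemmas~\ref{lem:mass} and~\ref{lem:sparse} give
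$m(G_t)\le\Gamma\,m(Y_t)$, and so $W_G\le\Gamma W_Y$. By~\eqref{eq:geo} and
$\Gamma\ge1$,
\[
W_Y\le W_A+\frac{W_A+W_G}{4\Gamma}\le\frac54W_A+\frac14W_Y\enspace.
\]
Together with~\eqref{eq:WA}, this yields
\begin{equation}
\label{eq:WY}
W_Y\le2W_A\le4\,\bb(S),\qquad W_G\le4\Gamma\,\bb(S)\enspace.
\end{equation}
Let $D$ be the set of links ever admitted on $c$. Each of them wins, is
evicted, or is dropped. A dropped link $j$ lies in $A_{T(j)}\cup G_{T(j)}$ and
has $\bb_j<K\pi_j(T(j))$. Using $K\ge5$, we get
\begin{equation}
\label{eq:D}
\bb(D)\le\bb(S)+\frac{W_A}4+K(W_A+W_G)
\le\Bigl(\frac32+K(K+1)\Bigr)\bb(S)\le2K^2\,\bb(S)\enspace.
\end{equation}

\emph{Rejected links.} Fix a solution attaining $\mathrm{OPT}$, and let $O$ be
the set of rejected links that it places on $c$. The set $O$ is feasible. In
round $i\in O$ we had $t_c>T(i)$, so level $T(i)$ violated one of the two
conditions in Line~\ref{line:quote}.

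\textbf{Case 1: Level $T(i)$ was closed.} Let $O_t$ be the set of such links
with top level $t$. Lemma~\ref{lem:mass} gives $m(O_t)\le\Gamma\,m(Y_t)$.
By~\eqref{eq:WY}, the total bid in this case is at most
\[
\sum_tuK^{t+1}m(O_t)\le K\Gamma W_Y\le K^2\,\bb(S)\enspace.
\]

\textbf{Case 2: $\pi_i(T(i))<4\,\bb(R_c)$.} Take the sets $P_i$ that
Lemma~\ref{lem:clear} provides for $O$. The holders at the beginning of round
$i$ form a thin subset of $D$. Removing those in $P_i$ is therefore an option
in Line~\ref{line:clear}, so $\bb(R_c)\le\bb(P_i\cap D)$. Hence
$\bb_i<K\pi_i(T(i))<4K\,\bb(P_i\cap D)$. By~\eqref{eq:D}, the total bid in this
case is at most
\[
4Kq\,\bb(D)\le8qK^3\,\bb(S)\enspace.
\]

Every link of the optimal solution is either rejected or admitted on some
channel. Summing~\eqref{eq:D} and the two cases over all channels gives
$\mathrm{OPT}\le(3K^2+8qK^3)\,\bb(\calA)\le9qK^3\,b(\calA)$. The theorem now
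follows from~\eqref{eq:pre}.
\end{proof}

\section{General Technique for Deterministic Truthful Network Auctions}
\label{sec:general}

The geometry entered the analysis only through~\eqref{eq:kernel} and
Lemmas~\ref{lem:power}--\ref{lem:clear}. We record the resulting statement for
use with other models. Let $\calW\subseteq2^{\calN}$ be a downward-closed
family, whose members are the feasible sets of one channel. A
\emph{$(\Gamma,q)$-description} of $\calW$, for $\Gamma,q\ge1$, consists of the
following public data:
\begin{itemize}
\item a numbering of the users and a number $0<\tau\le1/7$;
\item masses $m_i>0$ and a symmetric function $\kappa\ge0$
satisfying~\eqref{eq:kernel};
\item for each $i$, a nonempty downward-closed family of subsets of
$\{1,\dots,i-1\}$, the sets that $i$ tolerates.
\end{itemize}
Load, thinness and sparsity are defined as before. We require that the
statements of Lemmas~\ref{lem:power}--\ref{lem:clear} hold.

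\begin{theorem}
\label{thm:general}
Suppose we are given a $(\Gamma,q)$-description of $\calW$ for which
Line~\ref{line:clear}, with its tie-breaking rule, can be solved exactly in
polynomial time. Then Algorithm~\ref{alg:main} with $K=4\Gamma+1$, omitting the
power assignment, is a deterministic truthful $O(q\Gamma^3)$-approximation for
any number $k$ of channels. Its running time is polynomial in $n$, $k$,
$\log(b_{\max}/b_{\min})$ and $\log(\max_im_i/\min_im_i)$.
\end{theorem}

\begin{proof}
A single user forms a thin set and tolerates $\emptyset$, so single users are
feasible. Beyond this, the proofs of Lemma~\ref{lem:sparse} and
Theorems~\ref{thm:truthful} and~\ref{thm:welfare} use only the properties of a
description, except for the running time. There, the assumption on
Line~\ref{line:clear} replaces the knapsack algorithm, and all top levels are
at most $\log_K\bigl(2b_{\max}\max_im_i/(b_{\min}\min_im_i)\bigr)$.
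\end{proof}

\section{Applications and Results}
\label{sec:appl}

\paragraph{Power Control}
For fixed $\alpha$ and a fixed common threshold $\beta$, which is the setting
of~\cite{HK13}, Theorems~\ref{thm:truthful} and~\ref{thm:welfare} give a
deterministic truthful $O(1)$-approximation. The exponential dependence on
$\alpha$ is necessary when $\alpha$ is part of the input. This follows from a
known reduction (see~\cite[Theorem~3]{BH14}), which we recall in metric form.
Given a graph on $n$ vertices, set $d(s_i,r_j)=1$ if $i=j$ or $\{i,j\}$ is an
edge, and give all other pairs of distinct points distance $2$. Let $\beta=2$
and $\alpha=\lceil\log_24n\rceil$. Adjacent links would need both
$\sigma_i\ge2\sigma_j$ and $\sigma_j\ge2\sigma_i$, while an independent set is
feasible with a large common power. Maximum independent set is NP-hard to
approximate within $n^{1-\varepsilon}$ for every
$\varepsilon>0$~\cite{Zuckerman07}. So a factor of $2^{(1-\varepsilon)\alpha}$
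is NP-hard to achieve, even without incentives.

\paragraph{Channel Availability}
Suppose that each link may only use a public, nonempty subset of the channels,
for instance to protect nearby primary users. We let round $i$ consider only
the channels available to $i$. Both theorems remain true with the same proofs,
because a rejected link is charged only to the channel that it uses in the
optimal solution.

\paragraph{Interference Models}
Consider a conflict graph with a given numbering in which the later neighbors
of any vertex contain no independent set of size more than
$\rho\ge1$~\cite{AADK02}. Set $m_i=1$ and $\tau=1/7$, and let $\kappa(i,j)$ be
$1$ for $i=j$ and $0$ otherwise. Let $i$ tolerate exactly the sets that contain
none of its neighbors. Lemma~\ref{lem:power} is then immediate.
Lemma~\ref{lem:mass} holds with $\Gamma=1$, since its hypothesis implies
$X\subseteq Y$. Lemma~\ref{lem:clear} holds with $q=\rho$ if $P_i$ is the set
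of earlier neighbors of $i$. Theorem~\ref{thm:general} thus gives a
deterministic truthful $O(\rho)$-approximation for any number of channels. For
disk graphs and the protocol model in the plane, $\rho$ is
constant~\cite{HKV11}, whereas the bound in~\cite{HK13} is $O(\log n)$. In this
special case no holder is ever overloaded, and the mechanism reduces to a
multi-channel version of the known preemptive greedy
rule~\cite{FKMSZ05,CQ23}.

\section{Conclusion}
\label{sec:conclusion}

For single-hop links with one private value each and unrestricted power
control, deterministic truthfulness is compatible with a constant approximation
factor in every metric space. The proof uses the freedom to choose powers in
Lemma~\ref{lem:power}, and it does not cover fixed or bounded powers. It also
needs public thresholds, since they determine the order of the rounds. The
question raised in~\cite{HK13} about valuations that depend on the quality of
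the connection is therefore not answered here. Finally, it would be useful to
bring the constant down to a practical size.

\appendix
\section{Appendix}
\subsection{Missing Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
Let $\prec$ be an ordering that shows $S$ to be thin, and put
$\eta=4\cdot3^\alpha\tau=3^{-\alpha}/16$. All sums in this proof range over
$S$. We first show that every $i\in S$ satisfies
\begin{equation}
\label{eq:eta}
\sum_{j\prec i}\max\Bigl\{\frac{m_j}{d_{ji}^\alpha},\
\frac{m_j}{d_{ij}^\alpha},\ \varphi(i,j)\Bigr\}\le\eta\enspace.
\end{equation}
Let $j\prec i$ and $\delta=\delta(i,j)$. Since
$m_j\kappa(i,j)\le2\tau<3^{-\alpha}$, we have $\ell_j<\delta/3$.

\textbf{Case 1: $\ell_i\le\delta/3$.} Then $\delta$ is the distance between an
endpoint of $i$ and an endpoint of $j$. Hence
$d_{ij},d_{ji}\ge\delta-d_{ii}-d_{jj}\ge\delta/3\ge\ell_i$, and the maximum
in~\eqref{eq:eta} is at most $3^\alpha m_j\kappa(i,j)$. By thinness, these
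terms sum to at most $2\cdot3^\alpha\tau$.

\textbf{Case 2: $\ell_i>\delta/3$.} Then $\ell_j<\ell_i$ and $j\in V_i$. Since
$d_{ij},d_{ji}\le3\ell_i$, the maximum is at most $3^\alpha\varphi(i,j)$. By
tolerance, these terms also sum to at most $2\cdot3^\alpha\tau$.

This proves~\eqref{eq:eta}. In particular, $d_{ij}>0$ for all $i,j\in S$, and
$d_{jj}\le\ell_j\le d_{ji}$ for $j\prec i$. Following~\cite{K11,K12}, assign
powers from the last link to the first by
\begin{equation}
\label{eq:powers}
\sigma_i=2m_iJ_i,\qquad
J_i=N+1+\sum_{h\succ i}\frac{\sigma_h}{d_{hi}^\alpha}\enspace.
\end{equation}
The interference at $r_i$ that $J_i$ does not account for is
\[
I_i=\sum_{j\prec i}\frac{\sigma_j}{d_{ji}^\alpha}
=2(N+1)\sum_{j\prec i}\frac{m_j}{d_{ji}^\alpha}
+2\sum_h\sigma_h\sum_{j\prec i,\ j\prec h}\frac{m_j}{(d_{hj}d_{ji})^\alpha}
\enspace.
\]
For $h=i$, the inner sum equals $\sum_{j\prec i}\varphi(i,j)/m_i\le\eta/m_i$.
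For $h\ne i$, we have
$d_{hi}\le d_{hj}+d_{jj}+d_{ji}\le3\max\{d_{hj},d_{ji}\}$. By~\eqref{eq:eta},
applied to $h$ and to $i$, the inner sum is then at most
\[
\frac{3^\alpha}{d_{hi}^\alpha}\sum_{j\prec i,\ j\prec h}
\Bigl(\frac{m_j}{d_{hj}^\alpha}+\frac{m_j}{d_{ji}^\alpha}\Bigr)
\le\frac{2\cdot3^\alpha\eta}{d_{hi}^\alpha}=\frac1{8\,d_{hi}^\alpha}\enspace.
\]
Consequently $I_i\le2\eta J_i+4\eta J_i+\frac14(I_i+J_i)$. As $6\eta\le1/2$,
this gives $I_i\le J_i$. Noise and interference at $r_i$ thus total at most
$2J_i$, while the signal is $\sigma_i/d_{ii}^\alpha\ge2\beta_iJ_i$.
\end{proof}

The other two proofs start from a common observation. Let $O$ be feasible with
powers $\sigma$, and set $a_{ji}=m_i\sigma_j/(\sigma_id_{ji}^\alpha)$ for
distinct $i,j\in O$. From~\eqref{eq:sinr} and the definition of $\varphi$,
\begin{equation}
\label{eq:aff}
\sum_{j\in O\setminus\{i\}}a_{ji}\le\frac{\max\{1,\beta_i\}}{\beta_i}
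\le\frac1{\beta_0},\qquad a_{ij}\,a_{ji}=\varphi(i,j)\enspace.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
We may assume $X\ne\emptyset$. Suppose first that $X$ is feasible. Since
$d_{ij},d_{ji}\le\delta(i,j)$, the inequality of arithmetic and geometric means
gives
\[
m_ia_{ji}+m_ja_{ij}\ge2\sqrt{m_im_j\,\varphi(i,j)}\ge2m_im_j\,\kappa(i,j)
\enspace.
\]
Summing over pairs and using~\eqref{eq:aff}, we obtain
$2e(X)\le m(X)/\beta_0$. So $e(X)\le3m(X)/\beta_0$ holds both for feasible and
for sparse $X$.

Let $X'=\{i\in X\mid U(X\setminus\{i\},i)\le12/\beta_0\}$. We have
$\sum_{i\in X}m_iU(X\setminus\{i\},i)=2e(X)\le6m(X)/\beta_0$, and therefore
$m(X')\ge m(X)/2$. By~\eqref{eq:kernel}, $U(X',i)\le13/\beta_0$ for all
$i\in X'$.

For an arbitrary link $y$, choose $i\in X'$ minimizing $\delta(i,y)$. Every
$j\in X'$ satisfies $\delta(i,j)\le\delta(i,y)+\delta(y,j)\le2\delta(y,j)$.
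Hence $U(X',y)\le2^\alpha U(X',i)\le13\cdot2^\alpha/\beta_0$. By the symmetry
of $\kappa$,
\[
\frac\tau2\,m(X)\le\sum_{i\in X'}m_i\,U(Y,i)=\sum_{y\in Y}m_y\,U(X',y)
\le\frac{13\cdot2^\alpha}{\beta_0}\,m(Y)\enspace.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clear}]
By~\eqref{eq:aff}, every single $a_{ij}$ is at most $1/\beta_0$, and so
$\sum_{j\in O\setminus\{i\}}\varphi(i,j)\le\beta_0^{-2}$ for all $i\in O$. Let
$\varepsilon=\tau/(2\cdot4^\alpha)\le36^{-\alpha}$. Distribute the links of
$O$, in increasing order, among $q$ classes, putting each $i$ into a class
whose current members $h$ have the smallest sum of $\varphi(i,h)$. Let $Q_i$ be
the set of links that precede $i$ in its class. By the choice of $q$,
\[
\sum_{h\in Q_i}\varphi(i,h)\le\frac1{q\beta_0^2}\le\varepsilon\enspace.
\]
Define $P_i=V_i\setminus\bigcup_{h\in Q_i}V_h$. Within a class these sets are
disjoint, so each link lies in at most $q$ of them.

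Let $S\subseteq\{1,\dots,i-1\}$ be thin. The set $(S\setminus P_i)\cap V_i$ is
covered by the sets $Z_h=S\cap V_i\cap V_h$ with $h\in Q_i$. Fix such an $h$
with $Z_h\ne\emptyset$. We bound first the mass of $Z_h$ and then the effect of
each of its links on $i$.

Any $j,y\in Z_h$ satisfy $\delta(j,y)\le6\ell_h$. Let $y$ be the last link of
$Z_h$ in an ordering that shows $S$ to be thin. Then
$m(Z_h\setminus\{y\})\le2\tau(6\ell_h)^\alpha\le m_h$. Moreover $m_y\le m_h$,
because $y<h$. Thus $m(Z_h)\le2m_h$.

Since $V_i$ and $V_h$ intersect, we have
$d_{ih},d_{hi}\le\delta(i,h)\le6\ell_i$. On the other hand,
$\varphi(i,h)\le36^{-\alpha}$ means that $d_{ih}d_{hi}\ge36\,\ell_i\ell_h$.
Hence $d_{ih},d_{hi}\ge6\ell_h$. For $j\in V_h$, the triangle inequality now
gives $d_{ij}\ge d_{ih}-3\ell_h\ge d_{ih}/2$, and likewise
$d_{ji}\ge d_{hi}/2$. Therefore
$\varphi(i,j)\le4^\alpha\varphi(i,h)\,m_j/m_h$.

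Combining the two bounds, we get
\[
\sum_{j\in(S\setminus P_i)\cap V_i}\varphi(i,j)
\le\sum_{h\in Q_i}2\cdot4^\alpha\,\varphi(i,h)
\le2\cdot4^\alpha\varepsilon=\tau\enspace.
\]
So $i$ tolerates $S\setminus P_i$.
\end{proof}

\end{document}
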